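# Optimal deterministic designs for adaptive estimation on weak Hölder classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression function is estimated at a point, under heteroscedastic Gaussian noise, on a weak Hölder class of order $\beta\in(1,2)$. The usual bound on the derivative is relaxed to a Hölder condition of order $\gamma\le1$. We consider deterministic designs that must serve every target point of an interval. When $\gamma$ and the constants of the model are known, we find the best minimax and $\beta$-adaptive rates over all such designs, up to constant factors. The classical rates survive if and only if $\gamma\ge\beta/(2\beta+1)$. Below this threshold the regular design loses a power of $n$, and clusters placed on an additive basis are optimal. Adaptation to $\beta$ then costs more than Lepski's logarithm, and adaptation to both $\beta$ and $\gamma$ costs a power of $n$.

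*MSC:* primary 62G08; secondary 62G20, 62K05

*Keywords:* Adaptive estimation; Additive basis; Lower bound; Optimal design; Weak Hölder class

## 1 Introduction

The value of a $\beta$-Hölder regression function at a point can be estimated at the rate $n^{-\beta/(2\beta+1)}$. When $\beta$ is unknown, $n$ has to be replaced by $n/\ln n$ (see [8], [2]). Galtchouk and Pergamenshchikov [6] introduced the larger weak Hölder classes, where smoothness of order $\beta$ is required only of the symmetric averages around the target point. Brua studied these classes in the heteroscedastic model

$$y_k=S(x_k)+g(x_k,S)\xi_k,\qquad k=1,\dots,n,\tag{1}$$

where $x_k=k/n$ and the $\xi_k$ are independent standard Gaussian variables. The case of known $\beta$ is treated in [3], and the adaptive rate $(\ln n/n)^{\beta/(2\beta+1)}$ is obtained in [4].

These results need a bound on $S'$, which may be arbitrarily large and does not appear in the rate. We determine how far it can be relaxed, even when the design may be chosen freely. We replace it by a Hölder condition of order $\gamma$ and allow any deterministic design that does not depend on the target point.

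The classical rates persist for $\gamma\ge\beta/(2\beta+1)$. For smaller $\gamma$ we prove the following.

- The best rate over all such designs is $n^{-\kappa}$, where $\kappa=2\gamma(\beta+1)/((2\beta+1)\gamma+\beta+2)$. The worst-case rate of the regular design is the slower $n^{-\gamma}$.
- When $\beta$ is unknown and $\gamma$ is known, $n$ has to be replaced by $n/(\ln n)^{(3\beta+2)/(2\beta+2)}$.
- The union of two of our classes can be harder than each of them by a power of $n$, whatever the design. So one cannot adapt to $(\beta,\gamma)$ at a logarithmic cost.

For instance, if $\beta=3/2$ and $\gamma=1/4$, the classical exponent is $3/8$, the regular design gives $1/4$, and the best design gives $5/18$. We also obtain the rate of the regular design at each point, and the minimax risk on the class of [4] when its parameter $\delta$ tends to zero with $n$.

The closest work we know is that of Gao and Han [7], who estimate the smooth difference of two rough functions observed on shifted grids or on random designs. The odd part of $S$ around the target point plays the role of their rough baseline. The last term in our Theorem 5.1 is their matching bias. Related effects in variance estimation are found in [13] and [12]. In those papers the design is given and the smoothness condition is pointwise. Here the condition is an integral one, so whole intervals have to be matched, and the lower bound has to cover every configuration of points.

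Our designs use a classical additive basis of order two (see [10], and [9] for its analogue in sensor arrays). The selection rule is that of Lepski [8]. Unions of convex classes are studied in general in [5].

Section 2 defines the classes and the risks. The designs and the upper bounds are given in Section 3, and the lower bounds in Section 4. Section 5 returns to the design and the class of [4]. Three auxiliary lemmas are proved in Appendix A.

## 2 Statement of the problem

In model (1) the design $X=(x_1,\dots,x_n)$ is now any element of $[0,1]^n$, with repetitions allowed. The unknown functional $g$ ranges over a family which satisfies $0<g_*\le g\le g^*$ and contains the constant $g_*$. The functionals allowed in [4] form such a family. Our upper bounds use only $g\le g^*$, and our lower bounds use only $g\equiv g_*$.

The target point $z$ belongs to $Z=[1/3,2/3]$. Put
$$\Omega_z(S,t)=\int_{-t}^{t}\bigl(S(z+u)-S(z)\bigr)\,du .$$
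Let $\beta\in(1,2)$, $\gamma\in(0,1]$ and $\delta,M>0$. The class $\mathcal U_z(\beta,\gamma)$ consists of the functions on $[0,1]$ such that
$$|S(x)-S(x')|\le M|x-x'|^\gamma,\qquad |\Omega_z(S,t)|\le\delta t^{\beta+1}\tag{2}$$
for all $x,x'$ and all $0<t\le\min(z,1-z)$. As in [4], we also ask that $S'$ exist and be $(\beta-1)$-Hölder, with no bound on its norm. The upper bounds do not use this requirement, and the lower bounds use $C^\infty$ functions. The class of [4] is the case $\gamma=1$, $M=1/\delta$.

Set $\gamma_\beta=\beta/(2\beta+1)$. If $\gamma\ge\gamma_\beta$, define
$$\kappa(\beta,\gamma)=\gamma_\beta,\qquad \psi_n(\beta)=(\ln n/n)^{\gamma_\beta}.$$
If $\gamma<\gamma_\beta$, define
$$\kappa(\beta,\gamma)=\frac{2\gamma(\beta+1)}{(2\beta+1)\gamma+\beta+2},\qquad
\psi_n(\beta)=\left(\frac{(\ln n)^{(3\beta+2)/(2\beta+2)}}{n}\right)^{\kappa(\beta,\gamma)}.$$
In the second case
$$\frac1\kappa=\frac{\beta}{2\beta+2}\cdot\frac1{\gamma_\beta}+\frac{\beta+2}{2\beta+2}\cdot\frac1\gamma
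=1+\frac1{2\gamma}+\frac{1-\gamma}{2\gamma(\beta+1)},\tag{3}$$
so that $\gamma<\kappa<\gamma_\beta$. It also follows that $\kappa$ is continuous, strictly increasing in $\beta$, and strictly increasing in $\gamma\in(0,\gamma_\beta]$.

The minimax risk over a class $\mathcal F$ is
$$R_n(X,z,\mathcal F)=\inf_T\ \sup_{S\in\mathcal F,\ g}\mathbb E|T-S(z)| .$$
For $1<\beta_*<\beta^*<2$, the adaptive risk is
$$\mathcal R_n(X,z)=\inf_T\ \sup_{\beta\in[\beta_*,\beta^*]}\ \sup_{S\in\mathcal U_z(\beta,\gamma),\ g}\frac{\mathbb E|T-S(z)|}{\psi_n(\beta)} .$$
Dividing the loss by $g(z,S)$, as in [4], would change only the constants.

A design concentrated at $z$ gives the rate $n^{-1/2}$ there. A lower bound for all designs must therefore leave out some points. We say that a statement holds *on half of $Z$* if it holds on a subset of $Z$ of Lebesgue measure at least $1/6$. This subset may depend on $n$ and $X$.

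Throughout, $n$ is sufficiently large. The threshold on $n$ and the positive constants $c,C$ may depend on the fixed parameters, but never on $X$, $z$, $S$ or $g$. In the adaptive statements they do not depend on $\beta$.

## 3 Upper bounds

The weak Hölder condition controls the average of $S$ over two intervals that are symmetric about $z$. We build a sparse design which, for every $z$, samples such a pair of intervals finely.

**Proposition 3.1** *Let $N>0$ and $0<r\le1/N$, and let $p$ be an integer with $1\le p\le N^2r/500$. There is a set of at most $N$ points of $r\mathbb Z\cap(0,1)$ with the following property. For each $z\in Z$, some linear estimator $T$ based on these points has variance at most $(g^*)^2/p$ and satisfies*
$$|\mathbb ET-S(z)|\le Mr^\gamma+C\delta B,\qquad B=\Bigl(\frac{p}{N^2r}\Bigr)^{\beta}\frac1{(Nr)^2},\tag{4}$$
*for all $\beta,\gamma$ and all $S\in\mathcal U_z(\beta,\gamma)$. The constant $C$ is absolute.*

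PROOF: Let $q=\lceil8/(Nr)\rceil$. Then $q\le9/(Nr)$, and so $2q^2pr<1/3$. Let $\mathcal A$ be the set of integers that are divisible by $q$ or congruent modulo $q^2$ to one of $0,\dots,q-1$. The design is
$$\{r(ip+u):\ i\in\mathcal A,\ u\in\mathbb Z,\ -p\le u<p\}\cap(0,1).$$
Each period of length $q^2pr$ contains at most $4qp$ of these points, and $(0,1)$ is covered by at most $2/(q^2pr)$ periods. Hence there are at most $8/(qr)\le N$ points.

Write $\lfloor2z/r\rfloor=mp+v$ with integers $m$ and $0\le v<p$. Choose $i$ with $|i-m/2|\le q^2/2$ which is congruent modulo $q^2$ to the remainder of $m$ modulo $q$. Then $i$ and $m-i$ both belong to $\mathcal A$. Let $T$ be the mean of the $2p$ responses, counted with multiplicity, at the points
$$x_u^+=r(ip+u),\qquad x_u^-=r\bigl((m-i)p+v-u\bigr),\qquad 0\le u<p .$$
Its weights are nonnegative, sum to one and do not exceed $1/p$. This gives the bound on the variance.

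Put $t_0=rip-z$. We have $|t_0|+pr\le pr(q^2+3)/2\le2q^2pr<1/3$ and $2z-r<x_u^++x_u^-\le2z$. Thus all the points $x_u^\pm$ lie in $(0,1)$, and
$$|z\pm t-x_u^\pm|\le r\quad\text{for } t\in[t_0+ur,\ t_0+(u+1)r].$$
Consequently $\mathbb ET-S(z)$ differs by at most $Mr^\gamma$ from
$$\frac1{2pr}\int_{t_0}^{t_0+pr}\bigl(S(z+t)+S(z-t)-2S(z)\bigr)dt=\frac{\Omega_z(S,t_0+pr)-\Omega_z(S,t_0)}{2pr}.$$
Since $\Omega_z(S,\cdot)$ is odd, the absolute value of this quantity is at most $\delta(2q^2pr)^{\beta+1}/(pr)\le C\delta B$. $\square$

Notice that $p/(N^2r)\le B^{1/\beta}$. The condition $p\le N^2r/500$ therefore holds as soon as $B$ is small.

**Theorem 3.2** *Fix $\gamma$, $\delta$ and $M$.*

*(i) For each $\beta$ there are designs $X_n$ such that $\sup_{z\in Z}R_n(X_n,z,\mathcal U_z(\beta,\gamma))\le Cn^{-\kappa(\beta,\gamma)}$.*

*(ii) There are designs $X_n$ such that $\sup_{z\in Z}\mathcal R_n(X_n,z)\le C$. If $\gamma\ge\gamma_{\beta^*}$, one may take $x_k=k/n$.*

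PROOF: (i) Put $\varepsilon=n^{-\kappa}$. Apply Proposition 3.1 with $N=n$, $p=\lceil\varepsilon^{-2}\rceil$ and $r=\min(\varepsilon^{1/\gamma},1/n)$, and place any remaining points arbitrarily. If $\gamma\ge\gamma_\beta$, then $r=1/n$ and $B=(p/n)^\beta\le C\varepsilon$. Otherwise $r=\varepsilon^{1/\gamma}$, and (3) gives $B\le C\varepsilon(n\varepsilon^{1/\kappa})^{-2\beta-2}=C\varepsilon$. In both cases the risk is at most $C\varepsilon$.

(ii) Let $J=\lceil\log_2n\rceil$. For $0\le j\le J$ put $\varepsilon_j=2^{-j}n^{-\gamma/4}$, $p_j=\lceil\varepsilon_j^{-2}\ln n\rceil$ and
$$(N_j,r_j)=\begin{cases}(n/4,\ 4/n)&\text{if }\varepsilon_j\ge n^{-\gamma}\quad\text{(first kind)},\\[2pt] \bigl(n/(2J+2),\ \varepsilon_j^{1/\gamma}\bigr)&\text{if }\varepsilon_j<n^{-\gamma}\quad\text{(second kind)}.\end{cases}$$
If $p_j\le N_j^2r_j/500$, Proposition 3.1 provides a set of points and an estimator $T_j$. If not, we use no point and set $T_j=0$. The sets of the first kind all lie in $(4/n)\mathbb Z\cap(0,1)$, and those of the second kind have at most $n/2$ points in total. We complete their union to a design of size $n$.

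We have $n^{-1/2}\le\psi_n(\beta)\le n^{-\gamma/4}$ for all $\beta$. So there is a largest index $j(\beta)$ with $\varepsilon_{j(\beta)}\ge\psi_n(\beta)$, and it satisfies $\varepsilon_{j(\beta)}\le2\psi_n(\beta)$.

Let $j\le j(\beta)$ and let $B_j$ be the corresponding quantity in (4). If $j$ is of the first kind, then
$$B_j\le C\bigl(\ln n/(n\varepsilon_j^2)\bigr)^\beta\le C\varepsilon_j,$$
because $\psi_n(\beta)\ge(\ln n/n)^{\gamma_\beta}$. The second kind occurs only if $\gamma<\gamma_\beta$, and then by (3)
$$B_j\le C\varepsilon_j^{-2\beta-(\beta+2)/\gamma}\,\frac{(\ln n)^{3\beta+2}}{n^{2\beta+2}}
=C\varepsilon_j\Bigl(\frac{\psi_n(\beta)}{\varepsilon_j}\Bigr)^{(2\beta+2)/\kappa}\le C\varepsilon_j .$$
Thus Proposition 3.1 applies to every $j\le j(\beta)$. The Gaussian variable $T_j$ has bias at most $C_0\varepsilon_j$ and variance at most $(g^*)^2\varepsilon_j^2/\ln n$, where $C_0$ depends only on $M$ and $\delta$.

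Put $\lambda=C_0+2g^*$ and use the estimator $T_{\hat\jmath}$, where
$$\hat\jmath=\max\{j\le J:\ |T_j-T_i|\le2\lambda\varepsilon_i\text{ for all }i\le j\}.$$
Outside an event of probability at most $2(J+1)n^{-2}$, we have $|T_j-S(z)|\le\lambda\varepsilon_j$ for all $j\le j(\beta)$. Then $\hat\jmath\ge j(\beta)$, and the error is at most $3\lambda\varepsilon_{j(\beta)}\le6\lambda\psi_n(\beta)$.

In all cases the error is at most $2\lambda+|T_0-S(z)|$, which has a bounded second moment. By the Cauchy–Schwarz inequality, the exceptional event contributes at most $C\sqrt J/n\le C\psi_n(\beta)$.

If $\gamma\ge\gamma_{\beta^*}$, we may set $T_j=0$ for every $j$ of the second kind. Only points of the form $k/n$ are then used. $\square$

## 4 Lower bounds

Given $r,H>0$, write $\ell(t)=t^{\beta+1}/H^\beta$. We look for functions $V\in C^\infty(\mathbb R)$ which are small on the design and satisfy, with an absolute constant $C$,
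$$V(z)=1,\qquad|V|\le C,\qquad|V'|\le C/r,\qquad|\Omega_z(V,t)|\le C\ell(t)\ \text{ for all }t>0.\tag{5}$$
These bounds imply $|V(x)-V(x')|\le C(|x-x'|/r)^\gamma$. Hence, if
$$r=\varepsilon^{1/\gamma},\qquad H=\varepsilon^{1/\beta},\tag{6}$$
then $c\varepsilon V\in\mathcal U_z(\beta,\gamma)$ for every sufficiently small constant $c$.

The next proposition is the main step. It rests on the fact that, for many $z$, few densely sampled intervals have a densely sampled mirror image about $z$.

**Proposition 4.1** *Let $X$ be any design, and let $0<r\le\Lambda<H$ be such that $L=\Lambda/r$ is an integer. Let $n_i$ be the number of design points in $I_i=[i\Lambda,(i+1)\Lambda)$, $i\in\mathbb Z$, and put $w_i=\sqrt{n_i}\,\mathbb I_{\{n_i>L/2\}}$. Suppose that $N>0$ and*
$$N\ge\sqrt L\sum_iw_i.\tag{7}$$
*Set $h=(\Lambda H^\beta)^{1/(\beta+1)}$ and $K(N)=NH(Nr)^{1+2/\beta}$. Then on half of $Z$ there is a function $V$ which satisfies (5), the identity $V(z+u)+V(z-u)=2$ for $|u|\le h/2$, and*
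$$\sum_{k=1}^nV(x_k)^2\le C\bigl(n^2rh+K(N)\bigr).\tag{8}$$
*All the constants are absolute.*

PROOF: We have $\Lambda<h<H$, $\ell(h)=\Lambda$ and $\ell(H)=H$. Put $t_s=2^s\Lambda$. Let $s_0$ and $s_1$ be the least integers with $t_{s_0}\ge h$ and $t_{s_1}\ge H$. Then $1\le s_0\le s_1$ and $t_{s_0}<2h$. For a finite measure $\nu$ write
$$Q_\nu(z;t,\rho)=\nu\otimes\nu\,\{(x,x'):\ |x-z|\le t,\ |x+x'-2z|\le\rho\}.\tag{9}$$
Let $\mu$ be the counting measure of the design, with multiplicities.

*Step 1: the central part.* Take smooth functions $a$ and $\chi$ with values in $[0,1]$ and derivatives bounded by $C/r$, as follows. The function $a$ equals $1$ at the design points and vanishes at distance at least $r$ from the design. The function $\chi$ is even, equals $1$ for $|u|\le t_{s_0}$ and vanishes for $|u|\ge t_{s_0}+r$. Define
$$V_0(x)=\chi(x-z)\bigl(1-a(x)+a(2z-x)\bigr).$$
Then $V_0(z+u)+V_0(z-u)=2\chi(u)$. Moreover $V_0(x_k)=\chi(x_k-z)\,a(2z-x_k)$, so
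$$\sum_kV_0(x_k)^2\le Q_\mu(z;2t_{s_0},r).\tag{10}$$

*Step 2: the outer part.* Cut $I_i$ into $L$ cells of length $r$. If $n_i\le L/2$, select the cells that contain no design point; there are at least $L/2$ of them. Otherwise select all the cells. Placing equal smooth bumps on the selected cells, we obtain a function $\phi_i$ supported inside $I_i$ with
$$0\le\phi_i\le C,\qquad|\phi_i'|\le C/r,\qquad\int\phi_i=\Lambda,\qquad\sum_k\phi_i(x_k)^2\le Cw_i^2 .$$

Let $m=\lfloor z/\Lambda\rfloor$. For $j\ge1$ put $\pi_j=w_{m+j}w_{m-j}$. Let $f_j=\phi_{m+j}$ if $w_{m+j}\le w_{m-j}$, and $f_j=\phi_{m-j}$ otherwise. Then $\sum_kf_j(x_k)^2\le C\pi_j$, and either $\pi_j=0$ or $\pi_j>L/2$. The $f_j$ have disjoint supports, and $f_j$ vanishes unless $(j-1)\Lambda<|x-z|<(j+1)\Lambda$.

For $s_0\le s<s_1$ let $p_s$ be the largest power of two not exceeding $\ell(t_s)/\Lambda$. Since $h\le t_s<H$, we have $1\le p_s\le2^s$. Split the indices $2^s\le j<2^{s+1}$ into groups of $p_s$ consecutive integers, called groups of level $s$. A group is *saturated* if $\pi_j>0$ for more than half of its indices.

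In a saturated group put $\theta_j=1$. In any other group put $\theta_j=0$ when $\pi_j>0$, and share the total $p_s$ equally among the remaining indices. Thus $0\le\theta_j\le2$, and the $\theta_j$ have mean one over each group. Set $\theta_j=0$ for indices belonging to no group, and define
$$V=V_0+2\sum_j\theta_jf_j .$$

*Step 3: verification of (5).* The bounds on $V$ and $V'$ follow from the disjointness of the supports. The sum vanishes for $|x-z|\le t_{s_0}-\Lambda$, and $t_{s_0}-\Lambda\ge h/2$. Hence $V(z+u)+V(z-u)=2$ for $|u|\le h/2$. In particular $V(z)=1$, and $\Omega_z(V,t)=0$ for $t\le h/2$.

For $h/2\le t\le H$,
$$\int_{z-t}^{z+t}V=2\min(t,t_{s_0})+2\Lambda\sum_{j\le t/\Lambda}\theta_j+O(\Lambda).$$
The last sum contains at most one incomplete group. The level $s$ of that group satisfies $t_s\le t$, so $\Lambda p_s\le\ell(t)$. Therefore
$$\Lambda\sum_{j\le t/\Lambda}\theta_j=(t-t_{s_0})_++O\bigl(\Lambda+\ell(t)\bigr).$$
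As $\Lambda=\ell(h)\le8\ell(t)$, we get $|\Omega_z(V,t)|\le C\ell(t)$. For $t\ge H$ we simply have $|\Omega_z(V,t)|\le Ct\le C\ell(t)$.

*Step 4: choice of $z$.* Only saturated groups contribute to the values of $V-V_0$ on the design. Writing $\Sigma_s(z)=\sum_{2^s\le j<2^{s+1}}\pi_j$, we obtain from (10)
$$\sum_kV(x_k)^2\le2Q_\mu(z;2t_{s_0},r)+C{\sum_s}'\,\Sigma_s(z),\tag{11}$$
where $\sum'$ runs over the levels that contain a saturated group.

Let $\nu$ put the mass $\sqrt L\,w_i$ at the midpoint of $I_i$. By (7) its total mass is at most $N$. The midpoints of $I_{m+j}$ and $I_{m-j}$ have a sum within $\Lambda$ of $2z$, so $L\Sigma_s(z)\le Q_\nu(z;2t_s,\Lambda)$. Apply Lemma A.1 to $\mu$ and to $\nu$, and put $G=Z\cap G_\mu\cap G_\nu$. This set has measure at least $1/3-2/100$, and
$$\int_GQ_\mu(z;2t_{s_0},r)\,dz\le Cn^2rh,\qquad\int_G\Sigma_s(z)\,dz\le CN^2rt_s.\tag{12}$$

A saturated group of level $s$ forces $\Sigma_s(z)\ge p_sL/4\ge\ell(t_s)/(8r)$. By (12), the points of $G$ at which such a group exists form a set of measure at most
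$$CN^2r^2t_s/\ell(t_s)=C(Nr)^2(H/t_s)^\beta .$$
Let $\tau=AH(Nr)^{2/\beta}$. If $A$ is a large absolute constant, these measures add up to at most $1/100$ over the levels with $t_s\ge\tau$. We discard the corresponding points.

At the remaining points of $G$, only levels with $t_s<\tau$ occur in (11). By (12), the integral of the right-hand side of (11) over these points is at most
$$C(n^2rh+N^2r\tau)\le C\bigl(n^2rh+K(N)\bigr).$$
Markov's inequality gives (8) outside a further set of measure $1/100$. What is left has measure at least $1/3-4/100>1/6$. $\square$

Since $\sqrt L\,w_i\le\sqrt2\,n_i$, the value $N=2n$ always satisfies (7). If $\gamma<\gamma_\beta$ and (6) holds, then (3) and the definitions of $h$ and $K$ give
$$\varepsilon^2K(N)=(N\varepsilon^{1/\kappa})^{2+2/\beta},\qquad
(\varepsilon^2n^2rh)^{\beta+1}=\varepsilon^2L\,\bigl(\varepsilon^2K(n)\bigr)^\beta.\tag{13}$$

**Theorem 4.2** *Fix $\gamma$, $\delta$ and $M$. For every design $X\in[0,1]^n$, each of the following inequalities holds on half of $Z$:*

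*(i) $R_n(X,z,\mathcal U_z(\beta,\gamma))\ge cn^{-\kappa(\beta,\gamma)}$, for any fixed $\beta$;*

*(ii) $\mathcal R_n(X,z)\ge c$.*

The interval $[\beta_*,\beta^*]$ is arbitrary. So the rate $\psi_n$, including its power of $\ln n$, cannot be improved uniformly on any interval of values of $\beta$.

PROOF: We use (6) throughout. Fix a smooth function $\chi_0$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Since $r\le H$, the ordinary bump
$$V(x)=\chi_0\bigl((x-z)/H\bigr)\tag{14}$$
satisfies (5). For $z\in G_\mu$, Lemma A.1 gives $\sum_kV(x_k)^2\le CnH$.

(i) Take $\varepsilon=n^{-\kappa}$. If $\gamma\ge\gamma_\beta$, use (14), noting that $\varepsilon^2nH=1$. Otherwise use Proposition 4.1 with $\Lambda=r$ and $N=2n$, together with (13). In both cases $\varepsilon^2\sum_kV(x_k)^2\le C$ on half of $Z$. Lemma A.2, applied to $0$ and $c\varepsilon V$, gives the result.

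(ii) Choose $\beta_1\in(\beta_*,\beta^*)$ such that
$$\kappa(\beta_1,\gamma)-\kappa(\beta_*,\gamma)<\gamma\,\kappa(\beta_*,\gamma).\tag{15}$$
We claim that for some $\beta\in[\beta_*,\beta_1]$, which may depend on $X$, and for $\varepsilon=\psi_n(\beta)$, there is on half of $Z$ a function $V$ satisfying (5) and
$$\varepsilon^2\sum_kV(x_k)^2\le C\ln n.\tag{16}$$
If $\gamma\ge\gamma_{\beta_*}$, it suffices to take $\beta=\beta_*$ and the function (14).

Suppose that $\gamma<\gamma_{\beta_*}$. We look for a resolution that the design serves badly. Let $\mathcal D$ be the set of integer powers of two between $\psi_n(\beta_1)^{1/\gamma}$ and $\psi_n(\beta_*)^{1/\gamma}$. It has at least $c\ln n$ elements. Put $\Lambda=\max\mathcal D$. This fixes the numbers $n_i$, and summing a geometric series gives
$$\sum_{r\in\mathcal D}\ \sum_i\sqrt{n_i\Lambda/r}\ \mathbb I_{\{\Lambda/r<2n_i\}}\le\sum_i5n_i=5n .$$
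Hence, for some $r\in\mathcal D$, condition (7) holds with $N=5n/\#\mathcal D\le Cn/\ln n$.

By continuity, this $r$ equals $\varepsilon^{1/\gamma}$ with $\varepsilon=\psi_n(\beta)$ for some $\beta\in[\beta_*,\beta_1]$. By (15),
$$L=\Lambda/r\le\bigl(\psi_n(\beta_*)/\psi_n(\beta_1)\bigr)^{1/\gamma}\le1/\psi_n(\beta_*)\le1/\varepsilon .$$
As $\gamma<1/2$, it follows that $\Lambda\le\varepsilon^{1/\gamma-1}<H$, so Proposition 4.1 applies. From (13) we get
$$\varepsilon^2K(n)=(\ln n)^{3+2/\beta},\qquad\varepsilon^2K(N)\le C\ln n,\qquad\varepsilon^2n^2rh\le\varepsilon^{1/3}(\ln n)^5\le1 .$$
This proves the claim.

Since $\kappa$ is strictly increasing in $\beta$, there is a fixed $\eta>0$ such that $\psi_n(\beta^*)\le n^{-\eta}\varepsilon$. Take $S_0=0\in\mathcal U_z(\beta^*,\gamma)$ and $S_1=c\varepsilon V\in\mathcal U_z(\beta,\gamma)$. By (16), the quantity $D$ of Lemma A.2 is at most $\eta\ln n$ when $c$ is small. Every estimator therefore has risk at least $c\psi_n(\beta^*)/8$ at $S_0$, or at least $c\psi_n(\beta)/4$ at $S_1$. $\square$

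We now show that the knowledge of $\gamma$ in Theorem 3.2 (ii) cannot be dispensed with.

**Theorem 4.3** *Let $\gamma<\gamma_\beta$. Suppose that $\beta<\beta'<2$, $\beta'\le\beta+\gamma$ and $\gamma<\gamma'\le\gamma/(1-\gamma)$. For every design $X\in[0,1]^n$, on half of $Z$,*
$$R_n\bigl(X,z,\ \mathcal U_z(\beta',\gamma)\cup\mathcal U_z(\beta,\gamma')\bigr)\ge cn^{-\kappa(\beta,\gamma)} .$$

The union is contained in $\mathcal U_z(\beta,\gamma)$, so this order is sharp. Both $\kappa(\beta',\gamma)$ and $\kappa(\beta,\gamma')$ are strictly larger than $\kappa(\beta,\gamma)$. Moreover a single design attains both faster rates if the class is known: join two designs of size $\lfloor n/2\rfloor$ from Theorem 3.2 (i). The loss is thus due to not knowing the class.

PROOF: Take $\varepsilon=n^{-\kappa(\beta,\gamma)}$, $r$ and $H$ as in (6), $L=\lfloor\varepsilon^{-2}\rfloor$ and $N=2n$. The condition $\gamma<\gamma_\beta$ gives $\Lambda=Lr\le\varepsilon^{1/\gamma-2}<H$. By (13), the function $V$ of Proposition 4.1 satisfies $\varepsilon^2\sum_kV(x_k)^2\le C$. We split it between the two classes.

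Put $\rho=r/\varepsilon$, so that $r\le\rho\le2\varepsilon\Lambda\le h/4$. Let $W$ be the convolution of $V$ with a fixed smooth even probability density, rescaled to have support in $[-\rho,\rho]$. Let $U=V-W$. Then
$$|U|+|W|\le C,\qquad|U'|\le C/r,\qquad|W'|\le C/\rho .$$
We have $W(z+u)+W(z-u)=2$ for $|u|\le h/4$. Hence $W(z)=1$, $U(z)=0$, and $\Omega_z(U,t)=0$ for $t\le h/4$.

Let $t\ge h/4$. A translation by at most $\rho$ changes the integral of $V$ over an interval by at most $C\rho$. So
$$|\Omega_z(\varepsilon U,t)|\le C\varepsilon\rho\le C\varepsilon^2\ell(t)=C\varepsilon t^{\beta+1}\le Ct^{\beta+\gamma+1},$$
where the last step uses $t\ge r=\varepsilon^{1/\gamma}$. It follows that $S_0=-c\varepsilon U$ belongs to $\mathcal U_z(\beta',\gamma)$ for small $c$.

The same estimate and (5) give $|\Omega_z(\varepsilon W,t)|\le Ct^{\beta+1}$. Also $\varepsilon=\rho^{\gamma/(1-\gamma)}\le\rho^{\gamma'}$. Hence $S_1=c\varepsilon W$ belongs to $\mathcal U_z(\beta,\gamma')$. Since $S_1-S_0=c\varepsilon V$, Lemma A.2 completes the proof. $\square$

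**Remark 4.4** The restriction to deterministic designs is essential. Suppose that the $x_k$ are independent and uniform, and that the risk is averaged over them. Given that $m\ge1$ points fall in $[z-t,z+t]$, the mean of their responses has bias at most $\delta t^\beta/2$ and variance at most $((g^*)^2+M^2)/m$. Using $y_1$ when $m=0$, we obtain the rate $n^{-\gamma_\beta}$ for every $\gamma>0$. For $\gamma<\gamma_\beta$, Theorem 4.2 thus shows that randomization gains a power of $n$, as it does in numerical integration [1].

## 5 Regular design and large derivatives

Let $X_n^0$ be the design $x_k=k/n$. Its risk can be found at every point, and it may depend on the distance $d_n(z)$ from $2nz$ to the nearest integer.

**Theorem 5.1** *Fix $\beta,\gamma,\delta,M$ and put $\alpha=\gamma(\beta+1)/(\gamma+1)$. Uniformly in $z\in Z$,*
$$R_n(X_n^0,z,\mathcal U_z(\beta,\gamma))\asymp n^{-\gamma_\beta}+\min\bigl(n^{-\gamma},\,n^{-\alpha/(2\alpha+1)}\bigr)+\bigl(d_n(z)/n\bigr)^\gamma .$$

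Since $\alpha<\beta$, the middle term exceeds the first by a power of $n$ whenever $\gamma<\gamma_\beta$. Together with Theorem 3.2 (ii), this shows that at any given $z\in Z$ the adaptive rate of [4] holds on $X_n^0$ for all $\beta\in[\beta_*,\beta^*]$ if and only if $\gamma\ge\beta^*/(2\beta^*+1)$.

PROOF: Proposition 3.1 with $N=n$, $r=1/n$ and $p=\lceil n^{2\gamma_\beta}\rceil$ gives the risk $C(n^{-\gamma_\beta}+n^{-\gamma})$.

For a second estimator, let $k_z$ be an integer nearest to $2nz$. Average $(y_k+y_{k_z-k})/2$ over the $k$ with $|x_k-z|\le t=n^{-1/(2\alpha+1)}$. The variance is at most $C/(nt)$. By Lemma A.3 the bias is at most $Ct^\alpha+M(d_n(z)/n)^\gamma$. The better of the two estimators yields the upper bound.

For the lower bound, let $\varepsilon$ be each of the three terms in turn, with $r$ and $H$ as in (6). By Lemma A.2, it suffices to find $V$ satisfying (5) and $\varepsilon^2\sum_kV(x_k)^2\le C$. For the first term, (14) works at every $z$.

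For the second term, $r\le1/n$. Put $h=(rH^\beta)^{1/(\beta+1)}=\varepsilon^{1/\alpha}\ge r$. Fix a smooth $\zeta$ supported in $(-1/2,1/2)$ with $\zeta(0)=1$ and $\int\zeta=0$, and set
$$V(x)=1-\sum_{k:\,|x_k-z|\ge h}\zeta\bigl((x-x_k)/r\bigr).$$
Then $V=1$ on $[z-h/2,z+h/2]$, and $|\Omega_z(V,t)|\le Cr\le C\ell(t)$ for $t\ge h/2$. Moreover $\varepsilon^2\sum_kV(x_k)^2\le\varepsilon^2(2nh+1)\le3$.

For the third term we may assume $d_n(z)>0$, and then $r=d_n(z)/n$. With $a$ as in Step 1 of Proposition 4.1, put
$$V(x)=1-a(x)+a(2z-x).\tag{17}$$
Then $\Omega_z(V,\cdot)=0$. Each point $2z-x_k$ is at distance at least $r$ from the design, so $V(x_k)=0$ for all $k$. $\square$

In [4] one lets $n\to\infty$ first and $\delta\to0$ afterwards. The next result describes the minimax risk when the two vary together.

**Theorem 5.2** *Fix $\beta$, and let $\mathcal U_{z,\delta}$ be the class (2) with $\gamma=1$ and $M=1/\delta$. Uniformly in $\delta\in[n^{-2},1]$,*
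$$\sup_{z\in Z}R_n(X_n^0,z,\mathcal U_{z,\delta})\asymp\delta^{1/(2\beta+1)}n^{-\gamma_\beta}+(n\delta)^{-1},$$
$$\inf_X\,\sup_{z\in Z}R_n(X,z,\mathcal U_{z,\delta})\asymp\delta^{1/(2\beta+1)}n^{-\gamma_\beta}+(n^2\delta)^{-1/3}.$$

PROOF: Put $v=n\delta^2$. The three quantities that appear are
$$\delta^{1/(2\beta+1)}n^{-\gamma_\beta}=\frac{v^{1/(4\beta+2)}}{\sqrt n},\qquad(n\delta)^{-1}=\frac{v^{-1/2}}{\sqrt n},\qquad(n^2\delta)^{-1/3}=\frac{v^{-1/6}}{\sqrt n}.$$
So the first dominates exactly when $v\ge1$.

Proposition 3.1 with $N=n$, $r=1/n$ and $p=\lfloor n\min(1,v^{-1/(2\beta+1)})/500\rfloor$ gives the risk
$$C\bigl((n\delta)^{-1}+\delta(p/n)^\beta+p^{-1/2}\bigr).$$
This proves the first upper bound, and the second one for $v\ge1$.

For $v<1$ put $\varepsilon=(n^2\delta)^{-1/3}\le1$, and take $N=n$, $r=\max(\varepsilon\delta,500/n^2)$ and $p=\lfloor n^2r/500\rfloor$. Then $r\le\min(500\varepsilon\delta,1/n)$ and $p\ge\varepsilon^{-2}/1000$. The bias is at most $r/\delta+C\delta(nr)^{-2}\le C\varepsilon$, as required.

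For the lower bounds we apply Lemma A.2 to $0$ and $c\varepsilon V$, with $c$ absolute. If $v\ge1$, take (14) with $z\in Z\cap G_\mu$, $H=v^{-1/(2\beta+1)}$ and $\varepsilon=\delta H^\beta$. Then $\varepsilon/H\le1/\delta$ and $\varepsilon^2nH=1$.

If $v<1$, take (17) with $r=\varepsilon\delta$, so that $c\varepsilon V\in\mathcal U_{z,\delta}$. For an arbitrary design and $\varepsilon=(n^2\delta)^{-1/3}$, Lemma A.1 provides $z\in Z$ with
$$\sum_kV(x_k)^2\le Q_\mu(z;1,r)\le Cn^2r=C\varepsilon^{-2}.$$
For $X_n^0$ take $\varepsilon=(2n\delta)^{-1}$ and a point with $d_n(z)=1/2$. Then $V$ vanishes on the design. $\square$

**Remark 5.3** Theorem 4.1 of the first version of [4] states a lower bound for the adaptive risk that does not depend on $\delta$. It cannot hold for small $\delta$ on the class as defined there. Indeed, fix $\delta\le1$ and take $\gamma=1$, $M=1/\delta$ in the proof of Theorem 3.2 (ii). For large $n$ and $\varepsilon_j\ge\delta^{1/(2\beta+1)}\psi_n(\beta)$, the bias of $T_j$ is at most $C\varepsilon_j$ with $C$ absolute. The same argument then gives $\limsup_n\mathcal R_n(X_n^0,z)\le C(1+g^*)\delta^{1/5}$. The discrepancy arises because Lemma A.2 of that version checks the weak Hölder condition at one bandwidth only.

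## A Appendix

**Lemma A.1** *Let $\nu$ be a measure on $\mathbb R$ of total mass at most $N$, where $N>0$. There is a Borel set $G_\nu$, whose complement has Lebesgue measure at most $1/100$, such that $\nu([z-t,z+t])\le600Nt$ for all $z\in G_\nu$ and $t>0$. With the notation (9),*
$$\int_{G_\nu}Q_\nu(z;t,\rho)\,dz\le2400\,N^2t\rho\qquad\text{for }0<\rho\le t .$$

PROOF: The Hardy–Littlewood inequality [11, Theorem 7.4] states that the set where $\sup_{t>0}\nu((z-t,z+t))/(2t)>\lambda$ has measure at most $3\nu(\mathbb R)/\lambda$. Let $G_\nu$ be its complement for $\lambda=300N$. The bound for closed intervals follows by taking limits.

For a fixed pair $(x,x')$, the points $z$ with $|x+x'-2z|\le\rho$ form an interval of length $\rho$. The pair contributes to the integral only if $|x-x'|\le3t$ and $x$ is within $t$ of some $z'\in G_\nu$. For such an $x$, the admissible $x'$ have mass at most $\nu([z'-4t,z'+4t])\le2400Nt$. Fubini's theorem gives the result. $\square$

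The next lemma is a form of the two-point inequality used in [8] and [2].

**Lemma A.2** *Let $g\equiv g_*$. For two functions $S_0,S_1$ put $\Delta=|S_1(z)-S_0(z)|$ and $D=g_*^{-2}\sum_k(S_1(x_k)-S_0(x_k))^2$. Every estimator $T$ satisfies*
$$\mathbb E_{S_0}|T-S_0(z)|\ge\Delta e^{-D}/8\qquad\text{or}\qquad\mathbb E_{S_1}|T-S_1(z)|\ge\Delta/4 .$$

PROOF: Let $A=\{|T-S_0(z)|\ge\Delta/2\}$. If the first inequality fails, then $\mathbb P_{S_0}(A)\le e^{-D}/4$. The likelihood ratio has second moment $e^D$ under $\mathbb P_{S_0}$, so the Cauchy–Schwarz inequality gives $\mathbb P_{S_1}(A)\le1/2$. Outside $A$ we have $|T-S_1(z)|\ge\Delta/2$. $\square$

**Lemma A.3** *Let $S\in\mathcal U_z(\beta,\gamma)$ and $\alpha=\gamma(\beta+1)/(\gamma+1)$. Then $|S(z+t)+S(z-t)-2S(z)|\le Ct^\alpha$ for $0<t\le1/6$.*

PROOF: The function $F(t)=S(z+t)+S(z-t)-2S(z)$ is the derivative of $\Omega_z(S,\cdot)$, and it is $\gamma$-Hölder with constant $2M$. Comparing $F(t)$ with its mean over $[t,t+u]$, where $0<u\le t$, we get
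$$|F(t)|\le9\delta t^{\beta+1}/u+2Mu^\gamma .$$
It remains to take $u=t^{(\beta+1)/(\gamma+1)}$. $\square$
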